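\documentclass[10pt]{IEEEtran}
\usepackage{mathrsfs,amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\net}{\mathscr{N}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\CE}{C_{\mathrm{E}}}
\newcommand{\CNS}{C_{\mathrm{NS}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\begin{document}
\onecolumn
\title{On the capacity of sum-networks with no-signalling or entanglement assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sum-network, several terminals all ask for the sum, over a finite field, of the symbols of several sources. The capacity can be far below the min-cut bound. We study directed acyclic sum-networks with noiseless classical links when the nodes share non-local correlations in advance. If all the nodes may share an arbitrary no-signalling correlation, the capacity of every such network equals the smallest source-terminal min-cut. The code has zero error, its overhead per link does not grow with the block length, and it works for any function demanded in common by the terminals. Finite-dimensional quantum entanglement cannot achieve this in general. We prove an upper bound on the entanglement-assisted capacity which shows that every connected non-solvable $3$-source $3$-terminal sum-network keeps its capacity of $2/3$, although its no-signalling capacity is $1$. For $l\geq3$ sources and $m\geq3$ terminals, the largest possible ratio of the two assisted capacities is between $\min\{l,m\}/4$ and $\min\{l,m\}$.
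\end{abstract}
\begin{IEEEkeywords}
Network coding, function computation, sum-networks, no-signalling correlations, entanglement
\end{IEEEkeywords}

\section{Introduction}
The multicast theorem of Ahlswede, Cai, Li and Yeung~\cite{ACLY} says that one source can reach any number of terminals at the smallest of its min-cuts to them. Running a linear multicast code backwards shows that one terminal can compute the sum of any number of sources, again at the smallest min-cut~\cite{RDS}. With several sources and several terminals, the corresponding statement is false. Shenvi and Dey~\cite{SD} found all the connected networks with three sources and three terminals in which the sum cannot be delivered at rate $1$. Each of them has capacity exactly $2/3$.

This paper asks what causes the loss. The min-cut bound uses only the fact that information does not travel without a link. The known proof of the bound $2/3$ uses more: it treats the symbol on each edge as a fixed function of the sources upstream. This is harmless when the nodes share randomness, because the randomness can be fixed. It is not justified when they share an entangled state, or a more general correlation which by itself allows no communication. Such correlations are called \emph{no-signalling}~\cite{PR}. How much of the gap between the capacity and the min-cut survives when they are available?

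We show that no-signalling correlations remove the whole gap, in every acyclic sum-network. Entanglement removes none of it in the networks of Shenvi and Dey.

\subsection{Standard definitions and review of known results}
A \emph{network} is a finite directed acyclic multigraph $\net=(V,E)$ with distinct sources $s_1,\ldots,s_l$ and terminals $t_1,\ldots,t_m$. As in~\cite{SD}, sources have no incoming edges and terminals have no outgoing edges. We write
\[
c(\net)=\min_{i,j}\ \mathrm{mincut}(s_i,t_j),
\]
and call $\net$ \emph{connected} if $c(\net)\geq1$.

\begin{definition}
In a \emph{$(k,n)$ code} for the \emph{sum-network} $\net$ over a finite field $F$, source $s_i$ holds $x_i\in F^k$, each edge carries one element of $F^n$, and each terminal has to output $x_1+\cdots+x_l$. The code is \emph{classical} if every node applies a fixed, possibly non-linear, function to what it holds or receives. The network is \emph{solvable} if it has an error-free classical $(1,1)$ code over some field.
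\end{definition}

A sum-network with $l=m=3$ is called a $3s/3t$ sum-network. The earlier results closest to ours are the following.

$\bullet$ A connected sum-network with at most two sources or at most two terminals is solvable~\cite{Ram}. This fails for $3s/3t$ networks~\cite{RL,RDS}. The non-solvable ones were characterized in~\cite{SD}, and later in another way in~\cite{Song}.

$\bullet$ In general, coding for sum-networks is as hard as coding for multiple unicasts~\cite{RD}. The capacity of one connected network can be $1$ in one characteristic and close to $0$ in another~\cite{TR}.

$\bullet$ No-signalling correlations let separated parties produce additive shares of any function of their inputs without communicating~\cite{vD,BP}. This reduces the computation of any function to the computation of a sum. For a single terminal it therefore gives the asymptotic form of our Theorem~\ref{th:ns}A. When the function is already the sum, the reduction gives nothing.

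$\bullet$ No-signalling codes for a single channel were studied in~\cite{CLMW,Mat}. Non-local correlations are known to increase the capacity of some noisy multi-user channels, in some cases by unbounded factors~\cite{QS,YJ,YJ2}. Entanglement-assisted communication and computation over networks of quantum links are studied in~\cite{LOW,GD}. In the present paper every link is classical, noiseless and point-to-point.

\subsection{Our contribution}

1. We prove a max-flow min-cut theorem for sum-networks: with no-signalling assistance, the capacity is $c(\net)$ over every finite field (Theorem~\ref{th:ns}). To our knowledge, the no-signalling capacity had not been considered for sum-networks with several sources and several terminals.

2. We introduce \emph{staircase cuts}, which generalize the obstruction of~\cite{SD}, and show that they bound the capacity even in the presence of entanglement (Theorem~\ref{th:stair}).

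3. We deduce that the entanglement-assisted capacity of a $3s/3t$ sum-network is $0$, $2/3$ or at least $1$, with the same networks in each class as in the classical case (Theorem~\ref{th:three}).

4. For any numbers $l,m\geq3$ of sources and terminals, we determine up to a factor of $4$ how much better than entanglement no-signalling correlations can be (Theorem~\ref{th:ratio}).

Section~\ref{sec:def} defines the assisted codes. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:con} lists some remaining questions.

\section{Notations and new definitions}\label{sec:def}
The sets of edges entering and leaving a node $v$ are $\In(v)$ and $\Out(v)$. Every node is regarded as reachable from itself. All alphabets are finite, and every edge has the same alphabet, of size $L$. In a $(k,n)$ code, $L=|F|^n$.

For an edge $e$, we distinguish the symbol $y_e$ produced at its tail from the symbol $\hat y_e$ presented to its head. The \emph{input} of a node $v$ is $x_i$ if $v=s_i$, and $(\hat y_e)_{e\in\In(v)}$ otherwise. The \emph{output} of $v$ is its answer $z_j$ if $v=t_j$, and $(y_e)_{e\in\Out(v)}$ otherwise. We write $x,y,\hat y,z$ for the full tuples.

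\begin{definition}
A \emph{no-signalling code} is a conditional distribution $P(y,z\mid x,\hat y)$ of all the outputs given all the inputs such that, for every node $v$, the sum of $P$ over the output of $v$ does not depend on the input of $v$.
\end{definition}

This is the usual notion of a no-signalling box, with one party at each node. It is defined for all inputs, including those with $\hat y\neq y$. By repeated use of the definition, the marginal $P_U$ of the outputs of any set $U$ of nodes depends only on the inputs of $U$.

To run the code, the nodes act in a topological order $v_1,v_2,\ldots$, and the edges enforce $\hat y_e=y_e$. Node $v_i$ obtains its output with conditional probability $P_{\{v_1,\ldots,v_i\}}/P_{\{v_1,\ldots,v_{i-1}\}}$. The product telescopes. So, whichever topological order is used, the probability of the outcome $(y,z)$ is
\begin{equation}\label{eq:run}
P(y,z\mid x,y).
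\end{equation}

\begin{definition}
In an \emph{entanglement-assisted code}, each node holds a finite-dimensional quantum register. The joint state of the registers is arbitrary, but does not depend on $x$. Each node obtains its output by measuring its register, and the measurement may depend on its input.
\end{definition}

Every classical code is an entanglement-assisted code, and every entanglement-assisted code is a no-signalling code.

\begin{definition}
The \emph{error probability} of a code for a sum-network is the probability that some terminal fails to output the sum, when the $x_i$ are independent and uniform. A rate is \emph{achievable} if it is the limit of $k/n$ along a sequence of $(k,n)$ codes with $n\to\infty$ and error probability tending to $0$. The suprema of the rates achievable by classical, entanglement-assisted and no-signalling codes are denoted by $C$, $\CE$ and $\CNS$.
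\end{definition}

Thus $C\leq\CE\leq\CNS$. All our lower bounds come from error-free codes. Hence all the results also hold for the zero-error capacity used in~\cite{SD}.

\begin{definition}\label{def:stair}
A set $B\subseteq E$ is a \emph{staircase cut of length $r$}, where $1\leq r\leq\min\{l,m\}$, if no path contains two edges of $B$ and, for some labeling of the sources and the terminals,

(S1) every path from $s_i$ to $t_j$ meets $B$, for $1\leq j\leq i\leq r$;

(S2) no path from $s_i$ to $t_{i+1}$ meets $B$, for $1\leq i<r$.
\end{definition}

Condition (S1) is the triangular condition familiar from the network sharing bound for multiple unicasts~\cite{YYZ}. It is not enough here, since all the terminals want the same symbol. Condition (S2) is what allows that symbol to be counted $r$ times.

\begin{definition}
Let $D\subseteq E$. The \emph{level} $\rho_j(D)$ of terminal $t_j$ is the smaller of two numbers: $c(\net)$, and the least size of an edge set that meets every path which begins with an edge of $D$ and ends at $t_j$. We put $\rho(D)=(\rho_1(D),\ldots,\rho_m(D))$.
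\end{definition}

\section{Results}\label{sec:res}
We state the four theorems first, and then the lemmas from which the first theorem is built.

\begin{theorem}\label{th:ns}[{\bf Max-flow min-cut with no-signalling assistance}]
Let $\net$ be a network with $m$ terminals. Put $c=c(\net)$ and $\gamma=c(m+1)^{cm}$.

A. Suppose $c\geq1$. Let $q$ be a positive integer, and let $f(x_1,\ldots,x_l)$ be any function taking at most $q^c$ values. If $L\geq2\gamma|E|q$, there is a no-signalling code with which, for every $x$, all the terminals output $f(x)$ with probability $1$.

B. Every $(k,n)$ no-signalling code for the sum-network $\net$ has error probability at least $1-|F|^{cn-k}$.

C. Over every finite field, $\CNS=c$.
\end{theorem}

The factor $2\gamma|E|$ depends on neither $q$ nor $f$. It therefore costs a bounded number of bits per edge, however long the block is. Part C concerns capacity, and does not assert the existence of a $(c,1)$ code.

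\begin{theorem}\label{th:stair}[{\bf Staircase bound}]
If a connected sum-network has a staircase cut $B$ of length $r$, then $\CE\leq|B|/r$ over every finite field.
\end{theorem}

\begin{theorem}\label{th:three}[{\bf Three sources and three terminals}]
Over every finite field, a connected non-solvable $3s/3t$ sum-network has
\[
C=\CE=2/3,\qquad \CNS=1.
\]
Every other $3s/3t$ sum-network has either $C=\CE=0$ or $\CE\geq C\geq1$.
\end{theorem}

\begin{theorem}\label{th:ratio}[{\bf Size of the gap}]
Let $l,m\geq3$ and $\mu=\min\{l,m\}$. The following hold over every finite field.

A. Every sum-network with $l$ sources and $m$ terminals has $\CNS\leq\mu C\leq\mu\CE$.

B. Some connected sum-network with $l$ sources and $m$ terminals has $\CNS\geq(\mu/4)\CE$.

C. For each integer $b\geq2$, some sum-network with $2^b-1$ sources and $2^b-1$ terminals has $\CNS=1$ and $\CE\leq b/(2^b-1)$.
\end{theorem}

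We construct the code of Theorem~\ref{th:ns} indirectly. For each set $D$ of edges, we prescribe the distribution $Q_D$ that the answers would have if the symbols on $D$ were replaced in transit by fresh random symbols. The first lemma gives conditions under which such a prescription comes from a code.

\begin{lemma}\label{lem:box}
Let $E\neq\emptyset$ and $M\geq1$. Suppose that conditional distributions $Q_D(z\mid x)$, $D\subseteq E$, satisfy the following.

(a) For every node $v$, as $D$ ranges over the sets containing $\Out(v)$, the distribution $Q_D$ does not depend on $D\cap\In(v)$. If $v=t_j$, this is required only after $z_j$ has been summed out. If $v=s_i$, then for these $D$ the distribution $Q_D$ does not depend on $x_i$.

(b) $Q_D(z\mid x)\leq M\,Q_{D\cup\{e\}}(z\mid x)$ for all $D,e,x,z$.

Then, for every $L\geq2M|E|$, there is a no-signalling code whose answers have the distribution $Q_\emptyset(z\mid x)$.
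\end{lemma}

Our $Q_D$ will depend on $D$ only through the levels, whose properties are as follows.

\begin{lemma}\label{lem:level}
For all $j$, $D$ and $e$:

(a) $\rho_j(\emptyset)=0$, and $\rho_j(D\cup\{e\})-\rho_j(D)\in\{0,1\}$.

(b) If $v\neq t_j$, $\Out(v)\subseteq D$ and $e\in\In(v)$, then $\rho_j(D\cup\{e\})=\rho_j(D)$.

(c) If $\Out(s_i)\subseteq D$ for some $i$, then $\rho_j(D)=c(\net)$.
\end{lemma}

The next lemma is the main step, and it does not refer to a network. It says that any number of terminals can move up one level together, from unequal levels, at the cost of a single factor $q$.

\begin{lemma}\label{lem:dist}
Let $m,c\geq1$, let $\gamma=c(m+1)^{cm}$, and let $\Sigma$ be a set of size $q$. There are distributions $G_\rho(z\mid u)$ on $z=(z_1,\ldots,z_m)\in(\Sigma^c)^m$, indexed by $\rho\in\{0,\ldots,c\}^m$ and $u\in\Sigma^c$, such that:

(a) $G_{(0,\ldots,0)}(\cdot\mid u)$ is concentrated on $(u,\ldots,u)$;

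(b) $G_{(c,\ldots,c)}(\cdot\mid u)$ does not depend on $u$;

(c) $\sum_{z_j}G_\rho(z\mid u)$ does not depend on $\rho_j$;

(d) $G_\rho(z\mid u)\leq\gamma q\,G_{\rho'}(z\mid u)$ whenever $\rho'-\rho\in\{0,1\}^m$.
\end{lemma}

The last lemma gives the converse.

\begin{lemma}\label{lem:cut}
Fix a no-signalling code, a source $s_i$, a terminal $t_j$, and the inputs of the other sources. There is a nonnegative function $\nu$ on the possible answers of $t_j$, with total sum $L^{\mathrm{mincut}(s_i,t_j)}$, such that $\Pr(z_j=u\mid x)\leq\nu(u)$ for all $u$ and all $x_i$.
\end{lemma}

\section{Proofs}\label{sec:proofs}
Three known results are needed.

\begin{lemma}\cite[Theorem 1]{SD}\label{lem:SD}
Let $\net$ be a connected $3s/3t$ sum-network. If $\net$ is solvable, it is solvable over every finite field except possibly $F_2$. If it is not, its zero-error classical capacity is $2/3$, and for some labeling it has two edges $e_1,e_2$ such that:

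(i) $e_1$ lies on every $(s_1,t_3)$ path and every $(s_3,t_1)$ path;

(ii) $e_2$ lies on every $(s_2,t_3)$, $(s_2,t_2)$ and $(s_3,t_2)$ path;

(iii) every $(s_3,t_3)$ path contains $e_1$ or $e_2$;

(iv) no path contains both $e_1$ and $e_2$.
\end{lemma}

\begin{lemma}\cite{ACLY,RDS}\label{lem:one}
A sum-network with one source, or with one terminal, has zero-error classical capacity $c(\net)$.
\end{lemma}

Below, $H$ and $I$ are the von Neumann entropy and mutual information, with logarithms to the base $|F|$.

\begin{lemma}(See \cite{Wilde}.)\label{lem:ent}
For finite-dimensional systems the chain rule holds, and $H(A\mid R,R')\leq H(A\mid R)$. If $A$ is classical with values in $F^k$, then $0\leq H(A\mid R)\leq k$. If, moreover, a measurement of $R$ returns $A$ with probability at least $1-\epsilon$, then $H(A\mid R)\leq\epsilon k+1$.
\end{lemma}

\medskip
{\bf Proof of Lemma~\ref{lem:box}:}

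Like the symmetrized codes for a single channel in~\cite{CLMW,Mat}, our code behaves as desired when the symbols sent and received are consistent. It uses the inconsistent cases to restore the no-signalling condition. Here the correction is made on all the edges at once, by inclusion and exclusion.

For edge symbols $a,\hat a$, let $\alpha(a,\hat a)=1/(L-1)$ if $a\neq\hat a$, and $\alpha(a,a)=0$. Put $\beta=1/L-\alpha$. For every $\hat a$,
\begin{equation}\label{eq:ab}
\sum_a\alpha(a,\hat a)=1,\qquad \sum_a\beta(a,\hat a)=0.
\end{equation}
Define
\begin{equation}\label{eq:P}
P(y,z\mid x,\hat y)=\sum_{D\subseteq E}Q_D(z\mid x)\prod_{e\in D}\alpha(y_e,\hat y_e)\prod_{e\notin D}\beta(y_e,\hat y_e).
\end{equation}

\begin{claim}
$P$ is a conditional probability distribution.
\end{claim}
{\it Proof:} By (\ref{eq:ab}), summing over $y$ leaves only the term $D=E$, and gives $Q_E(z\mid x)$. So the total mass is $1$.

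For nonnegativity, let $\Delta=\{e:y_e\neq\hat y_e\}$. Outside $\Delta$ we have $\alpha=0$ and $\beta=1/L$. On $\Delta$ we have $\alpha=1/(L-1)$ and $\beta=-\alpha/L$. Hence $P(y,z\mid x,\hat y)$ is a positive multiple of
\[
\sum_{D\subseteq\Delta}(-1/L)^{|\Delta\setminus D|}\,Q_D(z\mid x).
\]
Hypothesis (b) gives $Q_D\leq M^{|\Delta\setminus D|}Q_\Delta$. The sum is therefore at least
\[
Q_\Delta(z\mid x)\Big(1-\sum_{i\geq1}\binom{|\Delta|}{i}(M/L)^i\Big)
=Q_\Delta(z\mid x)\big(2-(1+M/L)^{|\Delta|}\big).
\]
This is nonnegative, since $(1+M/L)^{|\Delta|}\leq\exp(M|E|/L)\leq\exp(1/2)<2$.

\begin{claim}
$P$ is no-signalling.
\end{claim}
{\it Proof:} Sum (\ref{eq:P}) over the output of a node $v$. By (\ref{eq:ab}), only the terms with $D\supseteq\Out(v)$ remain, and their factors for the edges of $\Out(v)$ become $1$. If $v=t_j$, each $Q_D$ is replaced by its sum over $z_j$.

If $v=s_i$, hypothesis (a) says that no remaining term depends on $x_i$. Otherwise, group together the terms with the same set $D\setminus\In(v)$. By hypothesis (a), the terms of a group have the same coefficient. The input of $v$ then enters the group only through the factor
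\[
\prod_{e\in\In(v)}\big(\alpha(y_e,\hat y_e)+\beta(y_e,\hat y_e)\big)=L^{-|\In(v)|},
\]
which is constant. This proves the claim.

Finally, if $\hat y=y$, every term of (\ref{eq:P}) with $D\neq\emptyset$ vanishes. So $P(y,z\mid x,y)=L^{-|E|}Q_\emptyset(z\mid x)$. By (\ref{eq:run}), the answers have the distribution $Q_\emptyset$. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:level}:}

Say that an edge set \emph{blocks} $D$ if it meets every path which begins with an edge of $D$ and ends at $t_j$.

(a) The empty set blocks $\emptyset$. A set that blocks $D\cup\{e\}$ blocks $D$. A set that blocks $D$ blocks $D\cup\{e\}$ once $e$ is added to it.

(b) A path which begins with $e$ and ends at $t_j$ has its second edge in $\Out(v)\subseteq D$. So every set that blocks $D$ blocks $D\cup\{e\}$.

(c) A set that blocks $D$ meets every $(s_i,t_j)$ path, so it has at least $c(\net)$ edges. \hfill$\blacksquare$

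\medskip
{\bf Proof of Lemma~\ref{lem:dist}:}

Index the coordinates of $\Sigma^c$ by the integers modulo $c$. A \emph{label matrix} $\pi$ has rows $j\in\{1,\ldots,m\}$, columns $a\in\mathbb{Z}_c$ and entries in $\{0,\ldots,m\}$. It defines a distribution $K_\pi(z\mid u)$ as follows. Draw independent uniform symbols $\xi_{a,h}\in\Sigma$ for $a\in\mathbb{Z}_c$ and $1\leq h\leq m$. Put $\xi_{a,0}=u_a$. Let coordinate $a$ of $z_j$ be $\xi_{a,\pi(j,a)}$. Thus label $0$ gives the true symbol, and equal nonzero labels in a column give the same random symbol.

A pair $(\theta,\pi)$ with $\theta\in\mathbb{Z}_c$ is \emph{admissible for $\rho$} if, for every $j$,

(A1) row $j$ is zero when $\rho_j=0$;

(A2) the entries of row $j$ in the columns $\theta+1,\ldots,\theta+\rho_j$ are nonzero when $\rho_j\geq1$.

The other entries of a row with $\rho_j\geq1$ are unrestricted. Choose $\theta$ uniformly. Then choose the rows of $\pi$ independently, each uniformly among the rows allowed by (A1) and (A2). Let $G_\rho$ be the resulting average of $K_\pi$. Every admissible pair has probability at least $1/\gamma$, so
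\begin{equation}\label{eq:adm}
K_\pi\leq\gamma\,G_\rho\qquad\text{whenever $(\theta,\pi)$ is admissible for $\rho$.}
\end{equation}

If $\rho=(0,\ldots,0)$ all the labels are zero, and if $\rho=(c,\ldots,c)$ none is. This gives (a) and (b). The answers other than $z_j$ use only the rows other than row $j$, and the joint distribution of those rows does not involve $\rho_j$. This gives (c).

For (d), let $(\theta,\pi)$ be admissible for $\rho$, and put
\[
J=\{j:\rho'_j\geq1,\ \pi(j,\theta)=0\}.
\]
If $J=\emptyset$, let $\pi'=\pi$. Otherwise column $\theta$ has at most $m-1$ nonzero entries, so some $h\in\{1,\ldots,m\}$ does not occur in it. In that case, form $\pi'$ from $\pi$ by changing $\pi(j,\theta)$ to $h$ for every $j\in J$.

\begin{observation}\label{obs:shift}
The pair $(\theta-1,\pi')$ is admissible for $\rho'$.
\end{observation}
Indeed, if $\rho'_j=0$, then $\rho_j=0$ and $j\notin J$, so row $j$ is still zero. If $\rho'_j\geq1$, we need nonzero entries in the columns $\theta,\theta+1,\ldots,\theta+\rho'_j-1$. The first is nonzero by construction. The others were already nonzero in $\pi$, since $\rho'_j-1\leq\rho_j$.

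\begin{observation}\label{obs:dom}
$K_\pi\leq q\,K_{\pi'}$.
\end{observation}
This is clear if $\pi'=\pi$. Otherwise, $K_\pi$ does not use the symbol $\xi_{\theta,h}$. The event $\xi_{\theta,h}=u_\theta$ has probability $1/q$, and conditioned on it, the distribution $K_{\pi'}$ becomes $K_\pi$.

By the two observations and (\ref{eq:adm}), every $K_\pi$ occurring in the average $G_\rho$ is at most $\gamma q\,G_{\rho'}$. So is the average, which proves (d). \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:cut}:}

Let $B$ be a minimum cut between $s_i$ and $t_j$. For an assignment $w$ of symbols to $B$, run the code with the heads of the edges in $B$ receiving $w$, whatever their tails produce. As in (\ref{eq:run}), the outcome $(y,z)$ has probability $P(y,z\mid x,\hat y)$, where $\hat y$ equals $w$ on $B$ and $y$ elsewhere. Any topological order of $\net-B$ may be used for this run. Let $\nu_w$ be the resulting distribution of $z_j$.

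Let $U$ be the set of nodes from which $t_j$ is reachable in $\net-B$. No edge of $\net-B$ enters $U$, so the nodes of $U$ can act first. Hence $\nu_w$ is determined by $P_U$, by $w$ and by the inputs of the sources in $U$. Since $s_i\notin U$, it does not depend on $x_i$.

An outcome in which $y$ equals $w$ on $B$ has the same probability in this run as in the true one. Summing over $w$ gives $\Pr(z_j=u\mid x)\leq\sum_w\nu_w(u)$. The function $\nu=\sum_w\nu_w$ has total sum $L^{|B|}$. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{th:ns}:}

{\bf Achievability:} Identify the values of $f$ with elements of $\Sigma^c$, where $|\Sigma|=q$, and put
\[
Q_D(z\mid x)=G_{\rho(D)}(z\mid f(x)).
\]
We check hypothesis (a) of Lemma~\ref{lem:box} for a node $v$ and sets $D\supseteq\Out(v)$.

{\it Case 1: $v$ is a source.} Here $\In(v)$ is empty. By Lemma~\ref{lem:level}(c), $\rho(D)=(c,\ldots,c)$. By Lemma~\ref{lem:dist}(b), $Q_D$ does not depend on $x$.

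{\it Case 2: $v=t_j$.} By Lemma~\ref{lem:level}(b), changing $D\cap\In(v)$ can change only the level $\rho_j$. By Lemma~\ref{lem:dist}(c), this has no effect once $z_j$ is summed out.

{\it Case 3: $v$ is any other node.} By Lemma~\ref{lem:level}(b), changing $D\cap\In(v)$ changes no level.

Hypothesis (b) holds with $M=\gamma q$, by Lemmas~\ref{lem:level}(a) and~\ref{lem:dist}(d). By Lemma~\ref{lem:dist}(a), every terminal outputs $f(x)$ under $Q_\emptyset$. Lemma~\ref{lem:box} now gives part A.

For the sum, take $q=|F|^p$. Part A gives an error-free $(cp,\,p+d)$ code for every $p\geq1$, where $d=\lceil\log_{|F|}(2\gamma|E|)\rceil$ does not depend on $p$. Hence $\CNS\geq c$. This inequality is trivial if $c=0$.

{\bf Converse:} Apply Lemma~\ref{lem:cut} to a pair with $\mathrm{mincut}(s_i,t_j)=c$. When the other inputs are fixed, the sum runs once through $F^k$ as $x_i$ does. So $t_j$ is correct with probability at most $|F|^{-k}\sum_u\nu(u)=|F|^{cn-k}$. This proves part B and the inequality $\CNS\leq c$, and so completes part C. \hfill$\blacksquare$

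\medskip
{\bf Proof of Theorem~\ref{th:stair}:}

As in the derivation of information causality~\cite{IC}, we use only the properties of entropy in Lemma~\ref{lem:ent}. We never assume that an edge symbol is a function of the sources.

Take an entanglement-assisted $(k,n)$ code with error probability $\epsilon$. Let $X_1,\ldots,X_l$ be the uniform inputs, and let $Z$ be their sum. Use the labeling in Definition~\ref{def:stair}.

Let $U'$ be the set of nodes reachable from the heads of the edges in $B$, and let $U=V\setminus U'$. No edge goes from $U'$ to $U$. All the sources lie in $U$. So do the tails of the edges in $B$, since no path contains two edges of $B$. By (S1) and connectivity, $t_1,\ldots,t_r$ lie in $U'$. Thus a path from a source to one of these terminals has exactly one edge from $U$ to $U'$, and it meets $B$ if and only if that edge is in $B$.

Stop the code when the nodes of $U$ have made their measurements and the nodes of $U'$ have not. All the entropies below refer to the joint state at this moment. For $1\leq j\leq r$, define:
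\begin{itemize}
\item $Y$, the symbols on $B$;
\item $Y_j$, the symbols on those edges of $B$ from whose heads $t_j$ is reachable;
\item $W_j$, the symbols on those edges from $U$ to $U'$ which are not in $B$ and from whose heads at least one of $t_1,\ldots,t_j$ is reachable;
\item $R_j=(W_j,T)$, where $T$ consists of the quantum registers of all the nodes of $U'$.
\end{itemize}
Note that $R_{j-1}$ is a part of $R_j$.

\begin{claim}\label{cl:ind}
(i) $Z$ is independent of $R_j$, for $1\leq j\leq r$. (ii) $Z$ is independent of $(Y_j,R_{j-1})$, for $2\leq j\leq r$.
\end{claim}
{\it Proof:} Let $W$ be the symbols on any set of edges whose tails lie in $U$ and are not reachable from a given source $s_i$. The nodes of $U$ that are not reachable from $s_i$ can measure first. At that point $W$ has been produced, and $X_i$ is independent of $W$, $T$ and the other inputs taken together. The remaining measurements in $U$ act on registers outside $T$. When their outcomes are discarded, they do not change the joint state of $W$, $T$ and the inputs. Since $X_i$ is uniform, $Z$ is independent of $(W,T)$.

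By (S1), no edge contributing to $W_j$ has its tail reachable from $s_j$. This gives (i). By (S2), no edge contributing to $Y_j$ has its tail reachable from $s_{j-1}$, and we have just seen that the same holds for $W_{j-1}$. This gives (ii).

\begin{claim}\label{cl:dec}
$I(Z;Y_j\mid R_j)\geq k'$ for $1\leq j\leq r$, where $k'=(1-\epsilon)k-1$.
\end{claim}
{\it Proof:} Given $(Y_j,R_j)$, one can carry out the measurements of all the nodes of $U'$ from which $t_j$ is reachable, and so obtain the answer of $t_j$. Hence $H(Z\mid Y_j,R_j)\leq\epsilon k+1$. By Claim~\ref{cl:ind}(i), $H(Z\mid R_j)=k$. The claim follows.

Put $\Phi_j=H(Y\mid Z,R_j)$. First,
\begin{equation}\label{eq:first}
|B|\,n\geq H(Y\mid R_1)=\Phi_1+I(Z;Y\mid R_1)\geq\Phi_1+k'.
\end{equation}
Next, for $2\leq j\leq r$,
\begin{align}
\Phi_{j-1}&=H(Y_j\mid Z,R_{j-1})+H(Y\mid Y_j,Z,R_{j-1})\nonumber\\
&=H(Y_j\mid R_{j-1})+H(Y\mid Y_j,Z,R_{j-1})\nonumber\\
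&\geq H(Y_j\mid R_j)+H(Y\mid Y_j,Z,R_j)\nonumber\\
&=\Phi_j+I(Z;Y_j\mid R_j)\ \geq\ \Phi_j+k'.\label{eq:step}
\end{align}
The second line uses Claim~\ref{cl:ind}(ii), the third adds conditioning, and the last uses Claim~\ref{cl:dec}. Since $Y$ is classical, $\Phi_r\geq0$. Combining (\ref{eq:first}) and (\ref{eq:step}) gives
\[
|B|\,n\geq r\big((1-\epsilon)k-1\big).
\]
Dividing by $rn$ and letting $n\to\infty$ and $\epsilon\to0$ proves the theorem. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{th:three}:}

Let the network be connected and non-solvable, and take $e_1,e_2$ from Lemma~\ref{lem:SD}. We show that $B=\{e_1,e_2\}$ is a staircase cut of length $3$, with the sources in the order $s_1,s_2,s_3$ and the terminals in the order $t_3,t_2,t_1$.

By (iv), no path contains two edges of $B$. By (i)--(iii), $B$ separates $s_1$ from $t_3$, separates $s_2$ from $t_3$ and $t_2$, and separates $s_3$ from all three terminals. This is (S1).

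For (S2), we must show that no $(s_1,t_2)$ path and no $(s_2,t_1)$ path meets $B$. Suppose that one does. Since the network is connected, we can splice it with one of the paths in (i) or (ii):
\begin{itemize}
\item an $(s_1,t_2)$ path through $e_1$ gives an $(s_3,t_2)$ path through $e_1$;
\item an $(s_1,t_2)$ path through $e_2$ gives an $(s_1,t_3)$ path through $e_2$;
\item an $(s_2,t_1)$ path through $e_1$ gives an $(s_2,t_3)$ path through $e_1$;
\item an $(s_2,t_1)$ path through $e_2$ gives an $(s_3,t_1)$ path through $e_2$.
\end{itemize}
In each case, (i) or (ii) forces the new path to contain the other edge as well. This contradicts (iv).

Theorem~\ref{th:stair} gives $\CE\leq2/3$, and Lemma~\ref{lem:SD} gives $C\geq2/3$. By (i), $c(\net)=1$, so $\CNS=1$ by Theorem~\ref{th:ns}.

A network which is not connected has $\CNS=0$, by Theorem~\ref{th:ns}. A solvable one has $C\geq1$ over every field other than $F_2$, by Lemma~\ref{lem:SD}. It also has $C\geq1$ over $F_2$, because a solution over $F_4$ is a $(2,2)$ code over $F_2$. \hfill$\blacksquare$

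\medskip
{\bf Proof of Theorem~\ref{th:ratio}:}

{\it Part A.} We use time-sharing, as in~\cite{RDS}, together with Lemma~\ref{lem:one}. Multicasting the sources one after another achieves the rate $c(\net)/l$. Serving the terminals one after another achieves $c(\net)/m$. So $C\geq c(\net)/\mu=\CNS/\mu$.

{\it Part B.} For every $A\subseteq\{1,\ldots,\mu-1\}$ take an edge $e_A$, with a tail and a head of its own. Add the following edges:
\begin{itemize}
\item from $s_i$ to the tail of $e_A$, if $i\in A$ or $i\geq\mu$;
\item from the head of $e_A$ to $t_j$, if $j-1\notin A$;
\item $2^{\mu-3}$ parallel edges from $s_i$ to $t_{i+1}$, for $1\leq i<\mu$.
\end{itemize}
For $i<\mu$, no $e_A$ lies on a path from $s_i$ to $t_{i+1}$, so this pair has min-cut $2^{\mu-3}$. For any other pair $(s_i,t_j)$, a path through $e_A$ exists if $A$ satisfies at most two conditions, which concern the membership of different elements. So there are at least $2^{\mu-3}$ such paths, and they are edge-disjoint. Hence $\CNS=2^{\mu-3}$.

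The only source-terminal paths avoiding all the $e_A$ are the parallel edges. So the $2^{\mu-1}$ edges $e_A$ form a staircase cut of length $\mu$. By Theorem~\ref{th:stair}, $\CE\leq2^{\mu-1}/\mu=(4/\mu)\CNS$.

{\it Part C.} Let $r=2^b-1$. Take a set $B$ of $b$ edges, each with a tail and a head of its own. List all the subsets of $B$ as $A_1,\ldots,A_{r+1}$, in order of non-increasing size. For $1\leq i,j\leq r$, join $s_i$ to the tails of the edges in $B\setminus A_{i+1}$, and join the heads of the edges in $A_j$ to $t_j$. There is then a path from $s_i$ to $t_j$ unless $A_j\subseteq A_{i+1}$. In that case, add one edge from $s_i$ to $t_j$.

The network is connected, and the only path from $s_i$ to $t_{i+1}$ is the added edge. So (S2) holds and $\CNS=c(\net)=1$. For $j\leq i$, the set $A_j$ differs from $A_{i+1}$ and is at least as large, so no edge is added from $s_i$ to $t_j$. Thus (S1) holds as well, and Theorem~\ref{th:stair} gives $\CE\leq b/r$. \hfill$\blacksquare$

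\section{Conclusion}\label{sec:con}
For acyclic sum-networks, the min-cut bound is the only limit on the rate that follows from the no-signalling principle. With a suitable correlation shared by all the nodes, the capacity can be found by max-flow computations and does not depend on the field. Quantum correlations obey the additional staircase bound. This bound accounts for the value $2/3$ in every connected non-solvable $3s/3t$ network, and in larger networks it can lie below the min-cut by a factor linear in $\min\{l,m\}$.

Several questions remain. We have not determined the constant between $1/4$ and $1$ in Theorem~\ref{th:ratio}, nor tried to minimize the overhead $2\gamma|E|$. Our code uses one correlation among all the nodes, and we do not know whether two-party Popescu--Rohrlich boxes would be enough, even in the $3s/3t$ case.

\begin{thebibliography}{99}

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' {\em IEEE Trans. Inform. Theory}, vol.~46, no.~4, 2000.

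\bibitem{RDS}
B.~K. Rai, B.~K. Dey, and S.~Shenvi, ``Some bounds on the capacity of communicating the sum of sources,'' in {\em Proc. IEEE Information Theory Workshop}, 2010. arXiv:0907.2090.

\bibitem{SD}
S.~Shenvi and B.~K. Dey, ``On the solvability of 3-source 3-terminal sum-networks,'' arXiv:1001.4137, 2010.

\bibitem{PR}
S.~Popescu and D.~Rohrlich, ``Quantum nonlocality as an axiom,'' {\em Found. Phys.}, vol.~24, no.~3, 1994.

\bibitem{Ram}
A.~Ramamoorthy, ``Communicating the sum of sources over a network,'' in {\em Proc. IEEE International Symposium on Information Theory}, 2008.

\bibitem{RL}
A.~Ramamoorthy and M.~Langberg, ``Communicating the sum of sources over a network,'' {\em IEEE J. Select. Areas Commun.}, vol.~31, no.~4, 2013.

\bibitem{Song}
W.~Song, K.~Cai, C.~Yuen, and R.~Feng, ``On the solvability of 3s/nt sum-network---a region decomposition and weak decentralized code method,'' arXiv:1502.00762, 2015.

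\bibitem{RD}
B.~K. Rai and B.~K. Dey, ``On network coding for sum-networks,'' {\em IEEE Trans. Inform. Theory}, vol.~58, no.~1, 2012.

\bibitem{TR}
A.~Tripathy and A.~Ramamoorthy, ``Sum-networks from incidence structures: construction and capacity analysis,'' arXiv:1611.01887, 2016.

\bibitem{vD}
W.~van Dam, ``Implausible consequences of superstrong nonlocality,'' arXiv:quant-ph/0501159, 2005.

\bibitem{BP}
J.~Barrett and S.~Pironio, ``Popescu--Rohrlich correlations as a unit of nonlocality,'' {\em Phys. Rev. Lett.}, vol.~95, 140401, 2005.

\bibitem{CLMW}
T.~S. Cubitt, D.~Leung, W.~Matthews, and A.~Winter, ``Zero-error channel capacity and simulation assisted by non-local correlations,'' {\em IEEE Trans. Inform. Theory}, vol.~57, no.~8, 2011.

\bibitem{Mat}
W.~Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' {\em IEEE Trans. Inform. Theory}, vol.~58, no.~12, 2012.

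\bibitem{QS}
Y.~Quek and P.~W. Shor, ``Quantum and super-quantum enhancements to two-sender, two-receiver channels,'' arXiv:1701.03813, 2017.

\bibitem{YJ}
Y.~Yao and S.~A. Jafar, ``Can non-signaling assistance increase the degrees of freedom of a wireless network?'' arXiv:2503.08597, 2025.

\bibitem{YJ2}
Y.~Yao and S.~A. Jafar, ``Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance,'' arXiv:2606.05412, 2026.

\bibitem{LOW}
D.~Leung, J.~Oppenheim, and A.~Winter, ``Quantum network communication---the butterfly and beyond,'' {\em IEEE Trans. Inform. Theory}, vol.~56, no.~7, 2010.

\bibitem{GD}
I.~George and B.~Doolittle, ``Communication advantages from quantum dense network coding,'' arXiv:2607.08133, 2026.

\bibitem{YYZ}
X.~Yan, J.~Yang, and Z.~Zhang, ``An outer bound for multisource multisink network coding with minimum cost consideration,'' {\em IEEE Trans. Inform. Theory}, vol.~52, no.~6, 2006.

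\bibitem{Wilde}
M.~M. Wilde, {\em Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.

\bibitem{IC}
M.~Paw{\l}owski, T.~Paterek, D.~Kaszlikowski, V.~Scarani, A.~Winter, and M.~\.Zukowski, ``Information causality as a physical principle,'' {\em Nature}, vol.~461, 2009.

\end{thebibliography}
\end{document}
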